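# Sharp Alphabet-Size Exponents in the Accuracy-Privacy Trade-off of Inference as Service

Claude

*Autonomous unpublished manuscript*

***Abstract*—In inference as service, a user releases a randomized version $U$ of her data $Y$. The mapping is chosen to maximize the information about a label $S$ minus $\beta$ times an $f$-divergence leakage. We ask how much of this objective is lost when $U$ is limited to $m$ symbols, in the worst case over finite sources with $k$ labels. For fixed $k$ and $\beta>0$, the loss is $m^{-a}$ up to logarithmic factors, where $a=\frac{2}{k-1}+\big(\frac{2}{(k-1)\alpha}-1\big)_+$ and $\alpha=\frac12,1,2$ for the squared Hellinger, Jensen–Shannon and Le Cam leakages. The formula extends to bounded divergences with $f''>0$ and $f''(t)\asymp t^{\alpha-2}$ near zero, under a complete monotonicity condition when $(k-1)\alpha<2$. For these leakages, the exponent $2/(k-1)$ known from channel degrading can therefore be improved exactly when $(k-1)\alpha<2$. For mutual information leakage, the loss is $O(\exp(-cm^{1/(k-1)}))$. For power divergences with $0<\alpha<1$, which include the squared Hellinger distance, we also find the exact exponent of the loss caused by a lower bound on all transition probabilities.**

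## I. Introduction

A device that cannot run an inference model locally can have a server run it, at the price of showing its data to that server. Jin and Lai [1] modeled the resulting design problem as the choice of a randomized mapping from the data $Y$ to a released symbol $U$. The mapping maximizes $I(S;U)-\beta I_f(Y;U)$, where $S$ is the label to be inferred and $I_f$ is a leakage generated by a convex function $f$. Their examples are mutual information and the Jensen–Shannon, Le Cam and squared Hellinger divergences.

Two parameters must be fixed before this problem can be solved: the number $m$ of output symbols, and a floor $\epsilon$ on the transition probabilities. The experiments in [1] suggest that $m\ge0.8|\mathcal Y|$ works well. They do not address whether the right choice depends on the privacy measure.

The aim of this paper is to find how the privacy measure determines the number of symbols needed. One might expect it to matter little, since the three bounded divergences above are within constant factors of one another. We show that it changes the polynomial order.

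Fix the number $k$ of labels and $\beta>0$, and let $d=k-1$. Let $\Delta(m)$ be the worst-case loss from using only $m$ symbols, with no floor. Consider a bounded divergence with $f''>0$ and $f''(t)\asymp t^{\alpha-2}$ near zero. When $d\alpha<2$, we also assume a complete monotonicity condition, which the Hellinger and Jensen–Shannon divergences satisfy. We prove that, up to logarithmic factors, $\Delta(m)$ equals $m^{-a}$ with

$$a=\frac2d+\Big(\frac{2}{d\alpha}-1\Big)_+ .\tag{1}$$

For a binary label, this gives $m^{-5}$ for Hellinger, $m^{-3}$ for Jensen–Shannon and $m^{-2}$ for Le Cam leakage. For mutual information leakage, we show that $O(\log^d(1/\eta))$ symbols suffice for a loss of $\eta$. For the power divergences with $0<\alpha<1$, we also determine the cost of the floor up to logarithmic factors.

To prove the upper bound, we divide the outputs of an optimal mapping into two groups. Outputs with a very large likelihood ratio have small total probability, so they can be merged cheaply. The likelihood ratios of the others form a matrix of approximately low rank, so a few of them can stand in for the rest. For the lower bound, we construct a source with many rare symbols, on which every nearly optimal mapping with $m$ outputs can be improved by splitting outputs in two.

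There is a substantial literature on alphabet sizes in related problems. With mutual information leakage, the problem is the information bottleneck [2]. The envelope method of Witsenhausen and Wyner [3], extended to $f$-divergences in [4], bounds the size of an exactly optimal alphabet in terms of $|\mathcal Y|$. The tightness of such bounds is studied in [5], [6]. Hirche and Winter [7] showed that an approximately optimal bottleneck needs an alphabet whose size depends only on $k$ and the error.

The closest earlier result is due to Kartowsky and Tal [8]. They showed that the outputs of any channel with $k$ inputs can be merged into $m$ symbols at a loss of $O(m^{-2/d})$ in mutual information, and that this exponent is optimal. Merging never increases leakage, so $\Delta(m)=O(m^{-2/d})$ for every $f$. This is the best general bound that we know of. Their converse concerns $\beta=0$. Formula (1) identifies when their exponent remains optimal for $\beta>0$, and gives the optimal exponent when it does not.

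Several of our tools come from elsewhere. The form of the optimal mapping parallels that in $f$-regularized optimal transport [9]. Reducing a mixture by matching moments is used in [10]. The change of variables in Lemmas 4 and 5 is Minty's [11], which was applied to entropic transport in [12]. Our rank bound also uses exponential sums [13] and blockwise expansions as in the fast Gauss transform [14]. Testing optimality by splitting an output is familiar from deterministic annealing [15].

Section II states the problem and the assumptions. Section III develops the bounds, Section IV evaluates them for specific divergences, and Section V lists what remains open. The longer proofs are in the appendices.

## II. Problem Formulation

Let $S\in\{1,\dots,k\}$ with $k\ge2$, and put $d=k-1$. A *source* is a joint distribution of $S$ and $Y$, where $\mathcal Y$ is any finite set and $p(y)>0$ for all $y$. A mapping $P_{U|Y}$ has a finite output alphabet, and $S\to Y\to U$ is a Markov chain. Logarithms are natural. The objective of [1] is

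$$\mathcal F[P_{U|Y}]=I(S;U)-\beta I_f(Y;U),\qquad I_f(Y;U)=\mathbb E\Big[f\Big(\frac{p(Y)}{p(Y|U)}\Big)\Big],\tag{2}$$

and it is maximized subject to $p(u|y)\ge\epsilon$ for all $u,y$.

Adding an affine function to $f$ changes (2) by a constant, so we take $f(1)=f'(1)=0$. Define

$$g(L)=Lf(1/L),\qquad \pi_u=p(u),\qquad L_u(y)=\frac{p(y|u)}{p(y)}.$$

Then $g$ is convex, $g(1)=g'(1)=0$, and $I_f(Y;U)=\sum_{u,y}\pi_up(y)g(L_u(y))$. For every $f$ considered below, $g(0)$ is finite. This expression therefore extends $\mathcal F$ continuously to mappings with zero entries.

For a given source, let $V_m$ be the maximum of $\mathcal F$ over mappings with at most $m$ outputs. It is the limit of the optimal value in [1] as $\epsilon\to0$. Let $V=\sup_mV_m$. Let $V^\epsilon$ be the maximum over mappings, with any number of outputs, whose entries are all at least $\epsilon$. We study

$$\Delta(m)=\sup\,(V-V_m),\qquad \Gamma(\epsilon)=\sup\,(V-V^\epsilon),$$

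where the suprema run over all sources with $k$ labels.

Throughout, $k$, $\beta>0$ and $f$ are fixed. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on them and may change from line to line. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ also hide fixed powers of $\log m$ or $\log(1/\epsilon)$.

Mutual information is treated separately. For the other leakages, we assume that

(a) $f$ is twice continuously differentiable, $f''>0$, and $f(t)=O(t)$ as $t\to\infty$;

(b) for some $\alpha>0$, $f''(t)\asymp t^{\alpha-2}$ on $(0,1]$.

Since $g''(L)=L^{-3}f''(1/L)$, these assumptions make $g(0)$ and $g'(\infty)$ finite. Hence the divergence is bounded and $0\le g(L)\le C|L-1|$. With $\psi(L)=g'(\infty)-g'(L)$, they also give

$$g''(L)\asymp L^{-1-\alpha},\qquad \psi(L)\asymp L^{-\alpha}\qquad(L\ge1).\tag{3}$$

Some of the upper bounds need one more assumption:

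(c) $\psi$ maps $(0,\infty)$ onto itself, and its inverse $h$ is completely monotone, that is, $h(G)=\int_{[0,\infty)}e^{-tG}\,\omega(dt)$ for a positive measure $\omega$.

Under (a)–(c), it follows from (3) that

$$h(G)\asymp G^{-1/\alpha}\qquad(0<G\le d+2).\tag{4}$$

We check these assumptions for the divergences of [1] in Section IV.

## III. Alphabet Reduction and Converse

### A. Structure of an Optimal Mapping

Let $\mathcal Q=\{L\ge0:\sum_yp(y)L(y)=1\}$. Through $p(u|y)=\pi_uL_u(y)$, a mapping is the same as a finite family of weights $\pi_u>0$ and vectors $L_u\in\mathcal Q$ with

$$\sum_u\pi_uL_u(y)=1\quad\text{for all }y.\tag{5}$$

The posterior of $S$ associated with $L$ is $v(L)=\sum_yp(y)L(y)P_{S|y}$. We write $v_u=v(L_u)$. Then

$$\mathcal F=\sum_u\pi_u\Psi(L_u),\qquad \Psi(L)=H(S)-H(v(L))-\beta\sum_yp(y)g(L(y)).$$

As in [3], [4], $V$ is the value at $L\equiv1$ of the concave envelope of $\Psi$. It is attained, because the convex hull of the graph of $\Psi$ is compact.

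Let $\eta>0$ be smaller than a suitable constant, and put $\Lambda=\log(1/\eta)$. Call a source *$\eta$-regular* if $p(i|y)\ge\eta^2/k$ for every label $i$ and every $y$.

*Lemma 1:* For every source there is an $\eta$-regular source with the same $P_Y$, on which the objective of each mapping is smaller by an amount in $[0,\eta]$.

*Proof:* Obtain $S'$ by replacing $S$, with probability $\eta^2$, by an independent uniform label. The data processing and Fano inequalities give $0\le I(S;U)-I(S';U)\le H(S|S')\le\eta$. ∎

Thus, at an additional loss of $\eta$, it suffices to prove upper bounds for $\eta$-regular sources. We assume regularity until the end of Section III-B. Define vectors in $\mathbb R^d$ by

$$x_y=\big(p(i|y)\big)_{i\le d},\qquad \theta_u=\frac1\beta\Big(\log\frac{v_u(i)}{v_u(k)}\Big)_{i\le d}.$$

Regularity gives $\|\theta_u\|_\infty\le C\Lambda$ for every output of every mapping. All cubes below are parallel to the axes.

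*Lemma 2:* Suppose that a set of outputs has total probability $w$, and that their vectors $\theta_u$ lie in a cube of side $r$. Merging them into one output lowers $\mathcal F$ by at most $\beta^2r^2w/2$.

*Proof:* The leakage does not increase, since $g$ is convex. The accuracy falls by $\sum\pi_uD(v_u\|\bar v)$, where $\bar v$ is the merged posterior. The cube corresponds to linear inequalities between $v(i)$ and $v(k)$, and $\bar v$ also satisfies them. Hence $Z(i)=\log(\bar v(i)/v_u(i))$ ranges over an interval of length at most $2\beta r$. Hoeffding's lemma under $v_u$ gives
$$0=\log\mathbb Ee^Z\le-D(v_u\|\bar v)+\beta^2r^2/2.\qquad∎$$

*Lemma 3:* Assume (a)–(c), or let $I_f$ be mutual information. An optimal mapping has $L_u(y)>0$ for all $u,y$, and there are numbers $A_y,B_u$ such that

$$g'(L_u(y))=\langle x_y,\theta_u\rangle+A_y+B_u.\tag{6}$$

*Proof:* See Appendix A. ∎

### B. Reducing the Alphabet

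Assume (a)–(c), fix an optimal mapping, and set $G_u(y)=\psi(L_u(y))$. Then $G_u(y)>0$ and $L_u(y)=h(G_u(y))$. By (6),

$$G_u(y')+G_{u'}(y)=G_u(y)+G_{u'}(y')+\langle x_y-x_{y'},\theta_u-\theta_{u'}\rangle.\tag{7}$$

Given $u$ and $y'$, there is a $y$ with $L_u(y)\ge1$, and by (5) there is a $u'$ with $L_{u'}(y')\ge1$. With these choices, (7) yields

$$0<G_u(y')\le C\Lambda\quad\text{for all }u,y'.\tag{8}$$

Fix $\gamma\in[\eta,1]$. Call an output $u$ *sharp* if $\min_yG_u(y)<\gamma$, and *diffuse* otherwise. The next two lemmas control these two groups.

*Lemma 4:* The sharp outputs have total probability at most $C\Lambda^d\gamma^{1/\alpha-d/2}$.

*Proof:* See Appendix B. ∎

*Lemma 5:* There is a matrix $\tilde L$ of rank at most $\Lambda^C\gamma^{-d/2}$ such that $|\tilde L_u(y)-L_u(y)|\le\eta$ for all diffuse $u$ and all $y$.

*Proof:* See Appendix C. ∎

Reweighting the outputs according to $\tilde L$ preserves (5) only approximately. One extra symbol corrects this. The following lemma applies to mutual information as well.

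*Lemma 6:* Let $\pi'$ be a probability vector and $L_u\in\mathcal Q$. Suppose that $|\sum_u\pi'_uL_u(y)-1|\le\xi$ for all $y$, where $0<\xi<1/2$. Scale the weights by $1-2\xi$. One can then add an output with entries in $[1/2,3/2]$ to obtain a mapping with $\mathcal F\ge\sum_u\pi'_u\Psi(L_u)-C\xi$.

*Proof:* Let $e=\sum_u\pi'_uL_u-1$, so that $\sum_yp(y)e(y)=0$. Give the new output weight $2\xi$ and vector $L_0=1-(1-2\xi)e/(2\xi)\in\mathcal Q$. Then (5) holds. The bound follows from $\Psi\le\log k$ and $\Psi(L_0)\ge-C$. ∎

*Proposition 1:* Assume (a)–(c) and $\eta\le\gamma\le1$. Every $\eta$-regular source has a mapping with at most $\Lambda^C\gamma^{-d/2}$ outputs such that

$$V-\mathcal F\le C\eta+C\gamma\min\{1,\Lambda^d\gamma^{1/\alpha-d/2}\}.\tag{9}$$

This mapping satisfies $L_u(y)\ge\min\{1/2,h(C\Lambda)\}$ for all $u,y$.

*Proof:* Consider the vectors $(1,\Psi(L_u),\tilde L_u)$ of the diffuse outputs. By Carathéodory's theorem for cones, their $\pi$-weighted sum is a nonnegative combination of at most $\operatorname{rank}\tilde L+2$ of them. Use these new weights, and keep the weights of the sharp outputs. The total weight and $\sum\pi_u\Psi(L_u)$ are unchanged, and (5) holds within $2\eta$. Apply Lemma 6.

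Next, merge the sharp outputs according to a grid of side $\sqrt\gamma$ in $\theta$. This leaves $O(\Lambda^d\gamma^{-d/2})$ of them, and Lemmas 2 and 4 give (9). The last claim follows from (8), since merging averages the vectors $L_u$. ∎

### C. Converse and Main Results

The intuition for the converse is as follows. Suppose that rare symbols of total probability $w$ are divided into $m$ cells. Per unit of probability, refining the cells gains about $m^{-2/d}$ in accuracy and costs about $(w/m)^\alpha$ in leakage. So $m$ cells are too few once $w$ is small enough. The next proposition proves this for arbitrary mappings.

*Proposition 2:* Assume (a) and (b). There is a constant $c>0$ with the following property. Let $m\ge2$ be an integer, and let

$$0<w\le w_m:=c\,(\log m)^{-4/\alpha}\,m^{-(2/(d\alpha)-1)_+}.$$

Then there is a source on which

$$V-\mathcal F\ge c\,w\,(\log m)^{-4}\,m^{-2/d}\tag{10}$$

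for every mapping with at most $m$ outputs, and also for every mapping with $\min_u\pi_u\ge w/m$.

*Proof:* See Appendix D. ∎

The two propositions match.

*Theorem 1:* Assume (a) and (b). If $d\alpha<2$, also assume (c). For every fixed $k\ge2$ and $\beta>0$, as $m\to\infty$,

$$\Delta(m)=\tilde\Theta(m^{-a}),\qquad a=\frac2d+\Big(\frac2{d\alpha}-1\Big)_+.$$

*Proof:* The lower bound is Proposition 2 with $w=w_m$. For the upper bound, apply Lemma 1 with $\eta=m^{-a}$.

If $d\alpha\ge2$, cover the range of $\theta$ by at most $m$ cubes of side $C\Lambda m^{-1/d}$. Merge the outputs of an optimal mapping within each cube. By Lemma 2, the loss is $\tilde O(m^{-2/d})$.

If $d\alpha<2$, use Proposition 1 with $\gamma=(\Lambda^C/m)^{2/d}$, which lies in $[\eta,1]$ for large $m$. There are at most $m$ outputs. The right side of (9) is $\tilde O(m^{-a})$, because $\frac2d(1+\frac1\alpha-\frac d2)=a$. ∎

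The exponent grows without bound as $\alpha\to0$. Mutual information, for which $f''(t)=t^{-2}$, lies at this endpoint.

*Theorem 2:* If $I_f$ is mutual information, then for every fixed $k\ge2$ and $\beta>0$,

$$\Delta(m)\le C\exp(-c\,m^{1/d}).$$

*Proof:* See Appendix E. ∎

### D. The Cost of the Floor

A sufficiently small floor does not affect the upper bounds above. Given a mapping with $m\le1/\epsilon$ outputs, replace its output by a uniform symbol with probability $m\epsilon$. The new mapping has floor $\epsilon$, and its leakage is no larger. Conditioning on whether the replacement occurred shows that the accuracy falls by at most $m\epsilon\log k+H_2(m\epsilon)$, where $H_2$ is the binary entropy. Hence

$$\Gamma(\epsilon)\le\Delta(m)+m\epsilon\log k+H_2(m\epsilon).\tag{11}$$

For mutual information, Theorem 2 then gives $\Gamma(\epsilon)=\tilde O(\epsilon)$. For the power divergences

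$$f_\alpha(t)=\frac{1-\alpha+\alpha t-t^\alpha}{1-\alpha},\qquad0<\alpha<1,$$

the bound (11) is not tight, and we can determine the exponent.

*Theorem 3:* Let $f=f_\alpha$ with $0<\alpha<1$. For every fixed $k\ge2$ and $\beta>0$, as $\epsilon\to0$,

$$\Gamma(\epsilon)=\tilde\Theta(\epsilon^b),\qquad b=1-\Big(\frac d2-1\Big)_+\min\Big\{\alpha,\frac2d\Big\}.$$

The lower bound holds for every $f$ that satisfies (a) and (b).

*Proof:* See Appendix F. ∎

## IV. Examples

We first consider $f_\alpha$. Here $f_\alpha''(t)=\alpha t^{\alpha-2}$ and $\psi(L)=L^{-\alpha}$. The inverse $h(G)=G^{-1/\alpha}$ is the Laplace transform of a positive multiple of $t^{1/\alpha-1}$, so (a)–(c) hold. The case $\alpha=1/2$ is the squared Hellinger distance, $f(t)=(1-\sqrt t)^2$.

Our second example is the Jensen–Shannon divergence, $f(t)=t\log\frac{2t}{t+1}+\log\frac2{t+1}$. Since $f''(t)=1/(t(t+1))$, we have $\alpha=1$. Moreover, $\psi(L)=\log(1+1/L)$ and $h(G)=\sum_{j\ge1}e^{-jG}$, so (a)–(c) hold.

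Our third example is the Le Cam divergence, $f(t)=(1-t)^2/(2t+2)$. Here $f''(t)=4/(1+t)^3$, so (a) and (b) hold with $\alpha=2$. Assumption (c) fails, but Theorem 1 does not need it because $d\alpha\ge2$.

| Exponent | $k=2$ | $k=3$ | $k=4$ | $k\ge5$ |
|---|---|---|---|---|
| Degrading bound [8] | 2 | 1 | 2/3 | $2/(k-1)$ |
| $a$, Le Cam | 2 | 1 | 2/3 | $2/(k-1)$ |
| $a$, Jensen–Shannon | 3 | 1 | 2/3 | $2/(k-1)$ |
| $a$, Hellinger | 5 | 2 | 1 | $2/(k-1)$ |
| $b$, Hellinger | 1 | 1 | 3/4 | $2/(k-1)$ |

TABLE I. Exponents of $\Delta(m)$ and, in the last row, of $\Gamma(\epsilon)$.

Table I collects the exponents. The experiments of [1] use $k=3$. In that case, guaranteeing a loss of at most $\eta$ on every source takes $\tilde\Theta(\eta^{-1})$ symbols under Le Cam or Jensen–Shannon leakage and $\tilde\Theta(\eta^{-1/2})$ symbols under Hellinger leakage. Under mutual information leakage, $O(\log^2(1/\eta))$ symbols suffice.

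## V. Conclusion

For fixed $k$ and $\beta>0$, we have determined the worst-case exponent of the loss from a limited output alphabet for all three bounded privacy measures of [1]. Under our assumptions, it depends on $f$ only through the behavior of $f''$ at zero, and it changes form at $(k-1)\alpha=2$. We have also obtained a superpolynomial rate for mutual information and the exponent of the floor for power divergences.

Several questions remain. We have not determined the logarithmic factors or the dependence of the constants on $\beta$. Theorem 2 has no matching lower bound. For the Jensen–Shannon and Le Cam leakages, (11) and the lower bound of Theorem 3 leave a gap in the cost of the floor. Finally, our reduction starts from an optimal mapping, and it would be useful to construct a small alphabet directly.

## Appendix A: Proof of Lemma 3

The point $L\equiv1$ is in the relative interior of $\mathcal Q$, so the concave envelope of $\Psi$ has a supporting affine function there. On $\mathcal Q$, this function can be written as $\sum_yp(y)\lambda_yL(y)$. It dominates $\Psi$ and equals $V$ at $L\equiv1$. By (5) and optimality, it equals $\Psi$ at every $L_u$. Thus each $L_u$ maximizes $\Psi(L)-\sum_yp(y)\lambda_yL(y)$ over $\mathcal Q$.

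By regularity, $H(v(L))$ has a bounded gradient on $\mathcal Q$. Under (c), and for mutual information, $g'(0+)=-\infty$. A maximizer therefore has no zero entry. The Lagrange condition says that

$$\sum_{i=1}^kp(i|y)\log v_u(i)-\beta g'(L_u(y))-\lambda_y$$

does not depend on $y$. The sum equals $\beta\langle x_y,\theta_u\rangle+\log v_u(k)$, which gives (6).

## Appendix B: Proof of Lemma 4

For each sharp $u$, choose $y_u$ with $G_u(y_u)<\gamma$. Take a grid of side $\sqrt\gamma$, and group the sharp outputs by the cube that contains $x_{y_u}+\theta_u$. There are $O(\Lambda^d\gamma^{-d/2})$ groups.

Let $u,u'$ be in the same group. Since $4\langle x,\theta\rangle\le\|x+\theta\|_2^2$ for all $x,\theta$,

$$\langle x_{y_u}-x_{y_{u'}},\theta_u-\theta_{u'}\rangle\le d\gamma/4.$$

By (7) and $G_{u'}(y_u)>0$, we get $G_u(y_{u'})\le(d+2)\gamma$. By (4), $L_u(y_{u'})\ge c\gamma^{-1/\alpha}$.

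Now fix $u'$ and apply (5) at $y=y_{u'}$. It shows that the group has probability at most $C\gamma^{1/\alpha}$. Summing over the groups proves the lemma.

## Appendix C: Proof of Lemma 5

By (8), every diffuse output satisfies $\gamma\le G_u(y)\le C\Lambda$.

*1) Approximating $h$ by exponentials.* Let $t_*=C_1\Lambda/\gamma$. For $G\ge\gamma$ and a large enough constant $C_1$, (4) and $\gamma\ge\eta$ give

$$\int_{t>t_*}e^{-tG}\omega(dt)\le e^{-t_*\gamma/2}h(\gamma/2)\le\eta/3.$$

The remaining mass is $W=\omega([0,t_*])\le e\,h(1/t_*)\le\eta^{-C}$.

Divide $[0,t_*]$ into $[0,1]$ and $O(\Lambda)$ further intervals, each contained in some $[\tau,2\tau]$. On each interval, use Carathéodory's theorem to replace $\omega$ by a positive measure with at most $N+1$ atoms in its closure and the same moments of orders $0,\dots,N-1$.

On $[\tau,2\tau]$, the Taylor polynomial of degree $N-1$ of $t\mapsto e^{-tG}$ about the midpoint has error at most

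$$e^{-\tau G}(\tau G/2)^N/N!\le2^{-N}.$$

On $[0,1]$, the Taylor error is at most $G^N/N!$, which is at most $2^{-N}$ when $N\ge2eG$. Choose $N=O(\Lambda)$ large enough for this condition and for $2^{1-N}W\le\eta/3$. We obtain $O(\Lambda^2)$ nodes $t_j\in[0,t_*]$ and weights $\omega_j\ge0$ with sum $W$, such that

$$\Big|h(G)-\sum_j\omega_je^{-t_jG}\Big|\le\frac{2\eta}3\qquad(\gamma\le G\le C\Lambda).\tag{12}$$

*2) Counting blocks.* Put $\eta'=\eta/(3W+3)$, so that $\log(1/\eta')=O(\Lambda)$. Fix $t\in[0,t_*]$, and consider the matrix $K_u(y)=e^{-tG_u(y)}\le1$. Take a grid of side $r=\max\{t,1\}^{-1/2}$. Group the indices $y$ by the cube containing $x_y$, and the indices $u$ by the cube containing $\theta_u$. This cuts $K$ into blocks. Call a block *active* if it has an entry larger than $\eta'$.

We claim that there are $O(\Lambda^{2d}r^{-d})$ active blocks. If $t\le1$, there are only $O(\Lambda^d)$ blocks in total.

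Suppose that $t>1$. From each active block, select an entry $(u,y)$ larger than $\eta'$. It satisfies $G_u(y)\le C\Lambda r^2$. For two selected entries, (7) and the positivity of $G$ give

$$\langle x_y-x_{y'},\theta_u-\theta_{u'}\rangle\ge-C\Lambda r^2.$$

If $x_y+\theta_u$ and $x_{y'}+\theta_{u'}$ lie in the same grid cube, expanding the squared distance between them yields

$$\|x_y-x_{y'}\|_2^2+\|\theta_u-\theta_{u'}\|_2^2\le C\Lambda r^2.$$

A set of diameter $C\sqrt\Lambda\,r$ in $\mathbb R^{2d}$ meets $O(\Lambda^d)$ products of grid cubes. So each of the $O(\Lambda^dr^{-d})$ cubes that can contain $x_y+\theta_u$ accounts for $O(\Lambda^d)$ active blocks. This proves the claim.

*3) Approximating each block.* Replace the inactive blocks by zero. In an active block, let $x_0$ and $\theta_0$ be corners of the two cubes. By (6), $K_u(y)$ is the product of a function of $y$, a function of $u$, and $e^z$, where

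$$z=t\langle x_y-x_0,\theta_u-\theta_0\rangle,\qquad|z|\le d.$$

Keep the first $N'=O(\Lambda)$ terms of the series for $e^z$. The relative error is at most $e^{2d}d^{N'}/N'!\le\eta'$. Since $K\le1$, the absolute error is also at most $\eta'$. The truncated series is a polynomial of degree less than $N'$ in $\theta_u$, so the resulting block has rank $O(\Lambda^d)$.

Adding the ranks of the blocks, $K$ is entrywise within $\eta'$ of a matrix of rank $O(\Lambda^{3d}t_*^{d/2})$. Substitute these matrices for the $O(\Lambda^2)$ exponentials in (12). The total error is at most $2\eta/3+W\eta'\le\eta$, and the total rank is at most $\Lambda^C\gamma^{-d/2}$.

## Appendix D: Proof of Proposition 2

*1) The source.* Let $\mathcal Y=\{0\}\cup\{1,\dots,M\}^d$ and $n=M^d$, where $M$ is chosen below. The symbol $0$ has probability $1-w$ and implies $S=k$. Each grid point $z$ has probability $w/n$, and

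$$p(i|z)=\frac{1+z_i/M}{2d}\quad(i\le d),$$

with the remaining probability on label $k$. In particular, $P(S\ne k\mid Y=z)\ge1/2$.

Since $g(L)\le C|L-1|$, the mapping $U=Y$ has leakage at most $C(1-\sum_yp(y)^2)\le Cw$. Hence $V\ge I(S;Y)-Cw$.

Take a mapping of either kind in the proposition. If $V-\mathcal F\ge w$, then (10) holds. Otherwise, since leakage is nonnegative,

$$\mathbb E\,D(P_{S|Y}\|v_U)=I(S;Y)-I(S;U)\le Cw.\tag{13}$$

*2) Good outputs.* Let $\kappa_u=P(Y\ne0\mid U=u)$, and let $\rho_u=P(U=u\mid Y\ne0)=\pi_u\kappa_u/w$. The posterior $v_u$ gives probability at most $\kappa_u$ to $\{S\ne k\}$. By data processing, every grid point $z$ satisfies

$$D(P_{S|z}\|v_u)\ge\tfrac12\log(1/\kappa_u)-\log2.$$

With (13), this gives $\mathbb E[\log(1/\kappa_U)\mid Y\ne0]\le C$. By Markov's inequality, there is a constant $\kappa\in(0,1/4]$ such that $P(\kappa_U\ge\kappa\mid Y\ne0)\ge3/4$.

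Call $u$ *good* if $\kappa_u\ge\kappa$ and $\rho_u\ge\kappa/m$. If there are at most $m$ outputs, those that violate the second condition have total $\rho$-weight at most $1/4$. If $\min_u\pi_u\ge w/m$, the first condition implies the second. In both cases the good outputs have $\rho$-weight at least $1/2$, so

$$\sum_{u\text{ good}}\pi_u\ge w/2.\tag{14}$$

*3) Two separated sets.* Fix a good $u$, and put $\ell(z)=p(u|z)/\rho_u$. This function has mean one over the grid and is at most $m/\kappa$. Moreover,

$$L_u(z)=\kappa_u\ell(z)/w,\qquad p(z|u)=\kappa_u\ell(z)/n.$$

Values below $1/2$ contribute at most $1/2$ to the mean. The other values fall in $J$ dyadic ranges, where $J\asymp\log m$ does not depend on $u$. Hence there is an $\ell_0\in[1/2,m/\kappa]$ such that

$$E=\{z:\ell_0\le\ell(z)<2\ell_0\}\quad\text{satisfies}\quad|E|\ge\frac n{4J\ell_0}.$$

We choose $M$ so large that $n\kappa/(4Jm)\ge2^{d+1}$. Then $|E|\ge2^{d+1}$.

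For each coordinate $i$, let $q_i^-$ be the least integer such that at least $|E|/(4d)$ points of $E$ have $z_i\le q_i^-$. Let $q_i^+$ be the greatest integer such that at least $|E|/(4d)$ points of $E$ have $z_i\ge q_i^+$. The box $\prod_i[q_i^-,q_i^+]$ contains at least half of $E$. So for some $i$,

$$q_i^+-q_i^-\ge(|E|/2)^{1/d}-1\ge\tfrac12(|E|/2)^{1/d}.$$

For this $i$, let $E_-=\{z\in E:z_i\le q_i^-\}$ and $E_+=\{z\in E:z_i\ge q_i^+\}$. The values of $p(i|z)$ on these two sets are separated by at least $R=c(J\ell_0)^{-1/d}$. Under $Q=P_{Y|u}$, each set has probability at least $2\tau$, where $\tau=\kappa/(32dJ)$.

*4) Splitting the output.* Define

$$\zeta=\tau\Big(\frac{\mathbf 1_{E_+}}{Q(E_+)}-\frac{\mathbf 1_{E_-}}{Q(E_-)}\Big).$$

Then $|\zeta|\le1/2$ and $\mathbb E_Q\zeta=0$. Replace $u$ by two outputs with weights $\pi_u/2$ and vectors $L_u(1\pm\zeta)$. This preserves (5).

Both new posteriors differ from $v_u$ by at least $\tau R$ in coordinate $i$. By Pinsker's inequality, the accuracy increases by at least

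$$2\pi_u\tau^2R^2\ge c\,\pi_uJ^{-4}\ell_0^{-2/d}.\tag{15}$$

On $E$ we have $L_u\ge\kappa\ell_0/w\ge2$, provided that $w\le\kappa/4$. By Taylor's formula and (3), the leakage increases by at most

$$C\pi_u\sum_{z\in E}p(z)L_u(z)^{1-\alpha}\le C\pi_u(w/\ell_0)^\alpha.\tag{16}$$

For $\ell_0\in[1/2,m/\kappa]$, we have $\ell_0^{\alpha-2/d}\ge c\,m^{-(2/d-\alpha)_+}$. Hence, if the constant in $w_m$ is small enough, then $w\le\kappa/4$ and $\beta$ times the bound (16) is at most half of the bound (15).

Split every good output in this way. By (14) and $\ell_0\le m/\kappa$, the objective increases by at least $c\,wJ^{-4}m^{-2/d}$. The new objective is at most $V$, which proves (10).

## Appendix E: Proof of Theorem 2

By Lemma 1, we may take an $\eta$-regular source. Here $g'(L)=\log L$, so (6) becomes

$$L_u(y)=e^{A_y}e^{B_u}e^{\langle x_y,\theta_u\rangle},\qquad|\langle x_y,\theta_u\rangle|\le C\Lambda.$$

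Keep the first $N$ terms of the series for the last factor. The relative error is at most $e^{2C\Lambda}(C\Lambda)^N/N!$, which is at most $\eta$ for a suitable $N=O(\Lambda)$. This gives a matrix $\tilde L$ of rank $O(\Lambda^d)$ with $|\tilde L-L|\le\eta L$.

Apply Carathéodory's theorem to the vectors $(1,\Psi(L_u),\tilde L_u)$. We obtain a probability vector $\pi'$ with $O(\Lambda^d)$ nonzero entries such that $\sum_u\pi'_u\Psi(L_u)=V$ and

$$\frac{1-\eta}{1+\eta}\le\sum_u\pi'_uL_u(y)\le\frac{1+\eta}{1-\eta}\quad\text{for all }y.$$

Lemma 6 with $\xi=3\eta$ gives a mapping with $O(\Lambda^d)$ outputs and loss $O(\eta)$. For large $m$, take $\eta=\exp(-cm^{1/d})$. The remaining values of $m$ are covered by $\Delta(m)\le\log k$.

## Appendix F: Proof of Theorem 3

*1) Lower bound.* A floor $\epsilon$ implies $\pi_u\ge\epsilon$ for all $u$. Proposition 2 with $w=m\epsilon$ therefore gives

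$$\Gamma(\epsilon)\ge c\,\epsilon\,m^{1-2/d}(\log m)^{-4}\qquad\text{whenever }m\epsilon\le w_m.$$

If $d\le2$, take $m=2$. If $d>2$, take

$$m=\Big\lfloor\big(\epsilon\log^{5/\alpha}(1/\epsilon)\big)^{-\min\{1,\,d\alpha/2\}}\Big\rfloor.$$

In both cases $m\epsilon\le w_m$ for small $\epsilon$, and the bound is $\tilde\Omega(\epsilon^b)$.

*2) Upper bound.* Let $\eta=\epsilon$ and $\gamma=\epsilon^{\min\{\alpha,2/d\}}$. Then $\eta\le\gamma\le1$, because $\alpha<1$. Also,

$$\epsilon^b=\epsilon\max\{1,\gamma^{1-d/2}\},\qquad\gamma\min\{1,\gamma^{1/\alpha-d/2}\}=\epsilon\gamma^{1-d/2}.$$

By Lemma 1, we may take an $\eta$-regular source. Proposition 1 gives a mapping with $\tilde O(\gamma^{-d/2})$ outputs and loss $\tilde O(\epsilon^b)$. Since $h(G)=G^{-1/\alpha}$, this mapping satisfies $L_u(y)\ge\lambda:=\Lambda^{-C}$, and merging preserves that inequality.

Call an output *light* if $\pi_u<\epsilon/\lambda$. Every other output satisfies $p(u|y)=\pi_uL_u(y)\ge\epsilon$. It therefore suffices to eliminate the light outputs.

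Enclose the range of $\theta$ in a cube of side $2^J\sqrt\gamma=O(\Lambda)$, where $J=O(\Lambda)$ is an integer. In round $j=0,\dots,J$, cut this cube into subcubes of side $r_j=2^j\sqrt\gamma$, and merge the currently light outputs within each subcube.

At the start of round $j$, there are $\tilde O(r_j^{-d})$ light outputs. For $j=0$, this follows from the alphabet size. For $j\ge1$, it holds because each subcube of the previous round contains at most one light output. By Lemma 2, round $j$ costs $\tilde O(\epsilon r_j^{2-d})$. Since $\sqrt\gamma\le r_j\le C\Lambda$, all rounds together cost $\tilde O(\epsilon^b)$.

At most one light output $u$ remains. As $\epsilon/\lambda<1$, there is another output $u'$, and we merge the two. The merged posterior minimizes $\pi_uD(v_u\|v)+\pi_{u'}D(v_{u'}\|v)$ over $v$. Hence this step costs at most

$$\pi_uD(v_u\|v_{u'})\le\frac\epsilon\lambda\log\frac{k}{\eta^2}=\tilde O(\epsilon).$$

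The resulting mapping has floor $\epsilon$ and loss $\tilde O(\epsilon^b)$.
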